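# Stability and Exact Risk of Nonparametric Conditional Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An unnormalised model can be fitted by training it to tell each data point from a noisy copy. This method, conditional noise-contrastive estimation (CNCE), rests on a theorem of Ceylan and Gutmann that locates the minimum of the population loss. The theorem does not say how accurate an approximate or empirical minimiser is. We first show, on a general space, that the excess loss controls the error of the log-density, and that the best constant is exactly the spectral gap of Barker's Markov chain. We then study Fourier models of an $s$-smooth log-density on the torus of dimension $D\ge3$, with $s>D/2$. With $N$ data points and $\kappa$ Gaussian perturbations of scale $\varepsilon$ per point, the best achievable squared error is of order
$$N^{-2s/(2s+D)}+(N\kappa\varepsilon^2)^{-2s/(2s+D-2)}.$$
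We find the leading constant of the Kullback–Leibler error and determine when it equals that of maximum likelihood. Finally, two mirrored perturbations per point give the minimax rate, however small $\varepsilon$ is.

## 1. Introduction

Let $x_1,\dots,x_N$ be independent draws from an unknown density $p_d$. The task is to find a function $f$ for which $p_f=e^f/\int e^f$ is close to $p_d$, without computing the integral. Score matching (Hyvärinen, 2005) and noise-contrastive estimation (Gutmann & Hyvärinen, 2012) are two established solutions.

In CNCE (Ceylan & Gutmann, 2018), each $x_i$ is compared with $\kappa$ samples $y_{ij}$ from a conditional noise density $p_c(\cdot|x_i)$. The nonparametric estimation theorem of that paper states that the population loss is minimised only when $f(x)-f(y)=\log p_d(x)-\log p_d(y)$ on the pairs that are compared. Consistency, and an apparent approach to maximum likelihood as $\kappa$ grows, were supported by simulations.

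Later guarantees for CNCE concern population losses or parametric models. Ryu et al. (2025) extended the theorem to Bregman losses and proved finite-sample bounds for bounded exponential families. They also showed that the variance diverges when the noise scale shrinks at fixed $\kappa$, and left a closer study of these two parameters open. Yu et al. (2026) gave, for a space-time version, consistency under regularity assumptions and a fixed-dimensional asymptotic variance. Nonparametric rates are known for other methods, including maximum likelihood (Barron & Sheu, 1991), score matching (Sriperumbudur et al., 2017), its denoising variant (Miyatake, 2026), and contrast with a fixed reference distribution (Xu, 2026). We know of no such rates for CNCE.

Section 2 strengthens the nonparametric estimation theorem to a sharp inequality and gives a general finite-sample bound. Section 3 determines the rate and the exact risk for Gaussian noise, jointly in $N$, $\kappa$ and $\varepsilon$. Section 4 concludes, and the Supplementary Material contains all proofs.

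## 2. Stability of nonparametric estimation

Densities are taken with respect to a $\sigma$-finite measure. We assume that $p_d$ is not concentrated on one atom, and that $p_c(y|x)>0$ exactly when $p_c(x|y)>0$. A candidate $f$ is measurable, finite on $\mathbb X=\{p_d>0\}$, and finite or $-\infty$ elsewhere.

Write $f^*=\log p_d$, $\delta f=f(x)-f(y)$, $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$. Let $x\sim p_d$ and $y\sim p_c(\cdot|x)$, and let $\mathbb E_N$ be the average over the $N\kappa$ pairs $(x_i,y_{ij})$. The population and sample losses are
$$\mathcal J(f)=2\mathbb E\,\ell(G_f),\qquad \mathcal J_N(f)=2\mathbb E_N\ell(G_f),\qquad G_f=\delta f+\log\frac{p_c(y|x)}{p_c(x|y)}.$$

Olmin et al. (2024) linked CNCE to Barker's Markov chain with proposal $p_c$. For a target density $p$, this chain has edge weights, Dirichlet form and spectral gap
$$w_p(x,y)=\frac{p(x)p_c(y|x)\,p(y)p_c(x|y)}{p(x)p_c(y|x)+p(y)p_c(x|y)},\qquad \mathcal E_p(u,v)=\frac12\iint w_p\,\delta u\,\delta v,\qquad \gamma(p)=\inf_u\frac{\mathcal E_p(u,u)}{\operatorname{Var}_pu}.$$
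We abbreviate $w=w_{p_d}$ and $\mathcal E=\mathcal E_{p_d}$, and set $0/0=0\cdot\infty=0$. The noise is called *connected* if $\iint_{S\times S^c}w>0$ whenever $0<\int_Sp_d<1$. Errors are measured by
$$\Psi(t)=|t|-\tfrac12\big(1-e^{-2|t|}\big),$$
which behaves like $t^2$ near zero and like $|t|$ at infinity.

**Theorem 1 (Nonparametric stability).**

*(i) For every candidate $f$, with $h=f-f^*$ on $\mathbb X$,*
$$\mathcal J(f)-\mathcal J(f^*)\ \ge\ 2\iint_{\mathbb X^2} w\,\Psi(\delta h/2)\ \ge\ \gamma(p_d)\inf_{c\in\mathbb R}\mathbb E\,\Psi(h(x)-c).\tag{1}$$
*For every pair $(p_d,p_c)$, the number $\gamma(p_d)$ is the largest constant for which the outer inequality holds for all $f$.*

*(ii) If the noise is connected, even with zero gap, then $\mathcal J(f_n)\to\mathcal J(f^*)$ implies $f_n-c_n\to f^*$ in $p_d$-probability for some constants $c_n$. Otherwise $\mathcal J$ has a minimiser $f$ for which $f-f^*$ is not constant.*

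The proof is in Supplementary Material A. The theorem of Ceylan & Gutmann is the zero-excess case of the first inequality. No boundedness or smoothness is assumed, and the linear growth of $\Psi$ matches that of $\ell$.

Functional inequalities play a similar role for score matching (Koehler et al., 2023). Our proof uses the self-concordance of the logistic loss (Bach, 2010) and a signed square root. Bong & Rinaldo (2022) used such a root on finite comparison graphs, with an unspecified constant. The choice of $\Psi$ is what makes the constant exact here.

The gap of the fitted model gives a guarantee for the normalised density in total variation distance (TV).

**Theorem 2 (Arbitrary models).** *Let $\mathcal F$ be a countable set of finite-valued functions with $\int e^f<\infty$, and let $\pi_f>0$ satisfy $\sum_f\pi_f\le1$. If $\hat f$ minimises $\mathcal J_N(f)+\frac4N\log(1/\pi_f)$ over $\mathcal F$, then for all $N$ and $\kappa$,*
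$$\mathbb E\big[\gamma(p_{\hat f})\operatorname{TV}(p_{\hat f},p_d)^2\big]\le\frac12\inf_{f\in\mathcal F}\Big\{\mathcal J(f)-\mathcal J(f^*)+\frac4N\log\frac1{\pi_f}\Big\}.$$

The proof, in Supplementary Material B, adapts the argument of Barron & Cover (1991). The bound allows misspecified models, such as neural networks with quantised weights. However, it shows no gain from $\kappa$, and it charges every direction of error the price of the smallest eigenvalue. The next section removes both losses for smooth densities.

## 3. Sharp rates and exact risk

### 3.1. Model

The sample space is the torus $(\mathbb R/2\pi\mathbb Z)^D$ with its uniform probability measure. Let $e_k(x)=e^{ik\cdot x}$, and let $u_k$ denote the Fourier coefficients of $u$. Fix $s>\max(1,D/2)$ and $R>0$.

**The data** have a density in the class $\mathcal P$ for which $f^*$ is $R$-Lipschitz and $\sum_k|k|^{2s}|f_k^*|^2\le R^2$. We identify functions that differ by a constant, and write $\langle u,v\rangle=\operatorname{Cov}_{p_d}(u,v)$ and $\|u\|^2=\langle u,u\rangle$. The classical minimax rate for this smoothness is $N^{-2s/(2s+D)}$ (Yang & Barron, 1999). Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $D,s,R$.

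**The noise** is $y_{ij}=x_i+\varepsilon\xi_{ij}$, where $0<\varepsilon\le1$ and the $\xi_{ij}$ are standard normal and independent of the data. For *independent noise*, the original proposal, all $\xi_{ij}$ are independent. For *mirrored noise*, $\kappa$ is even and they form independent pairs $(\xi,-\xi)$.

**The estimator** $\hat f$ minimises $\mathcal J_N$ over the space $V$ of real trigonometric polynomials with frequencies in $\mathcal K=\{k:0<|k|_\infty\le K\}$. This is an unconstrained logistic regression with $m=(2K+1)^D-1$ parameters.

### 3.2. Results

Limits are taken as $N\to\infty$, and $\kappa,\varepsilon,K$ may vary with $N$. Put $M=N\kappa\varepsilon^2$ and
$$r=N^{-2s/(2s+D)}+\begin{cases}M^{-1},&D=1,\\ M^{-1}\log M,&D=2,\\ M^{-2s/(2s+D-2)},&D\ge3.\end{cases}$$

**Theorem 3 (Rate of convergence).**

*(i) Use independent noise, with $M\to\infty$ and $K\asymp r^{-1/(2s)}$. Uniformly over $\mathcal P$, the estimator exists and is unique with probability tending to one, and*
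$$\|\hat f-f^*\|^2+\operatorname{KL}(p_d\|p_{\hat f})=O_P(r).$$

*(ii) Use independent noise and let $D\ge3$. There are $c,N_0>0$, depending only on $D,s,R$, with the following property. For all $N\ge N_0$ and all $\kappa,\varepsilon,K$, there is a $p_d\in\mathcal P$ under which, with probability at least $1/2$, no minimiser satisfies $\|\hat f-f^*\|^2<c\min(1,r)$.*

*(iii) Use mirrored noise and $K\asymp N^{1/(2s+D)}$. The conclusions of (i) hold with $N^{-2s/(2s+D)}$ in place of $r$, uniformly over even $\kappa\ge2$ and $\varepsilon\in(0,1]$.*

For $D\ge3$ and independent noise, some cut-off $K$ therefore attains the minimax rate if and only if
$$\kappa\varepsilon^2\gtrsim N^{-2/(2s+D)}.\tag{2}$$
In particular, one noise sample per point suffices at any fixed scale. Some cut-off is uniformly consistent if and only if $N\kappa\varepsilon^2\to\infty$.

Part (iii) removes the small-noise failure found by Ryu et al. (2025). Symmetric perturbations and control variates are known devices in score matching (Pang et al., 2020; Wang et al., 2020). The contribution here is the minimax guarantee for CNCE at all scales simultaneously.

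To state the leading constant, define
$$\lambda_k=1-e^{-\varepsilon^2|k|^2/2},\qquad T=\sum_{k\in\mathcal K}\frac1{\lambda_k},\qquad \alpha(x)=\mathbb E[\sigma(-\delta f^*)\mid x],\qquad \Gamma=\frac Tm\int\frac{dx}{\alpha(x)}.$$
The function $\alpha$ is the acceptance probability of Barker's chain.

**Theorem 4 (Exact risk).** *Let $D\ge3$ and fix $p_d\in\mathcal P$.*

*(i) In the setting of Theorem 3(i), we have $2\le\Gamma\asymp\max\{1,(\varepsilon K)^{-2}\}$ and*
$$\operatorname{KL}(p_d\|p_{\hat f})=(1+o_P(1))\,\frac m{2N}\Big(1+\frac{\Gamma-1}\kappa\Big).$$

*(ii) Let $K\asymp N^{1/(2s+D)}$. The maximum likelihood estimator $\hat f_{\rm ML}$ over $V$ has Kullback–Leibler error $(1+o_P(1))\,m/(2N)$. Suppose that the noise is independent and $\kappa\min(1,\varepsilon^2K^2)\to\infty$, or that it is mirrored and $\kappa\to\infty$. Then $\hat f$ has the same error to first order, and*
$$\|\hat f-\hat f_{\rm ML}\|^2=o_P(m/N).$$

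Both theorems are proved in Supplementary Materials C and D. In the regime (2), the price of avoiding the partition function is thus the factor $1+(\Gamma-1)/\kappa$. It tends to one exactly when $\kappa\min(1,\varepsilon^2K^2)\to\infty$.

The reason is that, at high frequencies, the population Hessian acts approximately as the Fourier multiplier $\lambda_k$ followed by multiplication by $\alpha$. It almost maps $V$ into itself, so the averaged CNCE equations are almost linear combinations of the likelihood equations. What remains is the Monte Carlo error of the noise.

## 4. Conclusions

We turned the nonparametric estimation theorem of CNCE into an inequality with an optimal constant, and determined the statistical error of the resulting estimator for smooth densities. With suitable noise, CNCE is minimax and agrees with maximum likelihood to first order.

Theorems 1 and 2 hold on general spaces, whereas Theorems 3 and 4 use the torus and a cut-off tuned to $s$. The lower bound covers every deterministic Fourier cut-off, but not other model classes. For $D\le2$ we proved only upper bounds on the rate.

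## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Barron, A. & Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory.*
- Barron, A. & Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.*
- Bong, H. & Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley-Terry-Luce model. arXiv:2110.11487.
- Ceylan, C. & Gutmann, M. U. (2018). Conditional noise-contrastive estimation of unnormalised models. arXiv:1806.03664.
- Gutmann, M. U. & Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR.*
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR.*
- Koehler, F., Heckett, A. & Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.
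- Miyatake, B. (2026). Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205.
- Olmin, A. et al. (2024). On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688.
- Pang, T. et al. (2020). Efficient learning of generative models via finite-difference score matching. *NeurIPS.*
- Ryu, J. J., Shah, A. & Wornell, G. W. (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. arXiv:2409.18209.
- Sriperumbudur, B. et al. (2017). Density estimation in infinite dimensional exponential families. *JMLR.*
- Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII.*
- Wang, Z. et al. (2020). A Wasserstein minimum velocity approach to learning unnormalized models. arXiv:2002.07501.
- Xu, A. (2026). A Doeblin-anchored contrastive chart for learning Markov transition kernels. arXiv:2606.02232.
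- Yang, Y. & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Yu, H. et al. (2026). Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850.

# Supplementary Material

## A. Proof of the stability theorem

Put $a=p_d(x)p_c(y|x)$, $\bar a=p_d(y)p_c(x|y)$ and $\eta=a/(a+\bar a)=\sigma(G_{f^*})$, so that $w=(a+\bar a)\eta(1-\eta)$. The loss $\mathcal J(f^*)$ is the integral of $a+\bar a$ times the binary entropy of $\eta$, and is therefore finite.

**First inequality.** Pairs with $y\notin\mathbb X$ contribute zero to $\mathcal J(f^*)$ and a nonnegative amount to $\mathcal J(f)$. Symmetrising over the other pairs gives
$$\mathcal J(f)-\mathcal J(f^*)\ge\iint_{\mathbb X^2}(a+\bar a)\,\omega_\eta(\delta h),\qquad \omega_\eta(t)=\log(1-\eta+\eta e^t)-\eta t,\tag{3}$$
with equality if $f=-\infty$ outside $\mathbb X$.

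We have $\omega_\eta(0)=\omega_\eta'(0)=0$ and $\omega_\eta''(t)=\sigma'(G_{f^*}+t)$. Since $|\sigma''|\le\sigma'$,
$$\eta(1-\eta)e^{-|t|}\le\omega_\eta''(t)\le\eta(1-\eta)e^{|t|}.\tag{4}$$
Integrating the lower bound twice gives $\omega_\eta(t)\ge2\eta(1-\eta)\Psi(t/2)$, as required.

**Second inequality.** Let $g(t)=\operatorname{sgn}(t)\sqrt{\Psi(t)}$. On $t>0$ this function is concave, because the condition $2\Psi\Psi''\le(\Psi')^2$ reduces to $2t\le\sinh2t$. Hence $g'$ is even and decreasing in $|t|$. Its integral over an interval of given length is largest when the interval is centred at zero, so
$$(g(t)-g(t'))^2\le4\Psi\big((t-t')/2\big).$$
For bounded $h$, continuity gives a $c$ for which $u=g(h-c)$ has mean zero. Then
$$2\iint w\,\Psi(\delta h/2)\ge\mathcal E(u,u)\ge\gamma(p_d)\,\mathbb Eu^2=\gamma(p_d)\,\mathbb E\Psi(h-c).$$

For general $h$, we may assume that $\gamma(p_d)>0$ and that the left side is finite. Clip $h$ to $[-n,n]$, which does not increase $|\delta h|$. The corresponding constants $c_n$ are bounded, since $h$ is finite and $\Psi(t)\to\infty$ as $|t|\to\infty$. Fatou's lemma along a convergent subsequence of $c_n$ proves (1).

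**Optimality.** Take $f=f^*+tu$ with $u$ bounded, and let $t\to0$. By (3) and (4), the excess loss is $(1+o(1))t^2\mathcal E(u,u)$. Also $\inf_c\mathbb E\Psi(tu-c)=(1+o(1))t^2\operatorname{Var}u$. Bounded functions suffice in the definition of the gap, since $\mathcal E(u,u)\le2\mathbb Eu^2$ makes $\mathcal E$ continuous on $L^2(p_d)$. No larger constant is therefore possible.

**Part (ii).** Let $h_n=f_n-f^*$, with median $c_n$. By (1), every subsequence has a further subsequence along which $\delta h_n\to0$ almost everywhere for $w$. Choose $x_0$ such that $\int w(x_0,y)\,dy>0$ and this convergence holds for $w(x_0,\cdot)$-almost every $y$.

The set $S=\{y\in\mathbb X:h_n(y)-h_n(x_0)\to0\}$ then has positive probability. On $S\times(\mathbb X\setminus S)$ the sequence $\delta h_n$ does not tend to zero, so this product is $w$-null. By connectedness, $S$ has probability one. Thus $c_n-h_n(x_0)\to0$ and $h_n-c_n\to0$ almost surely along the subsequence. Convergence in probability of the full sequence follows.

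If a set $S$ violates connectedness, then $f^*+\mathbf 1_S$ is a minimiser by the equality case of (3). ∎

## B. Proof of the bound for arbitrary models

Define $a',\bar a',\eta'$ as above with $p_f$ in place of $p_d$, so that $\ell(G_f)=-\log\eta'$. Put $u=\sqrt{p_d/p_f}$ and $\cos\theta=\sqrt{\eta\eta'}+\sqrt{(1-\eta)(1-\eta')}$. Then
$$(a+\bar a)\sin^2\theta=\frac{(\sqrt{a\bar a'}-\sqrt{a'\bar a})^2}{a'+\bar a'}=w_{p_f}(\delta u)^2.$$
Symmetrising, and using $\cos\theta\le1-\frac12\sin^2\theta$, we obtain
$$\mathbb E\sqrt{\eta'/\eta}=\tfrac12\iint(a+\bar a)\cos\theta\le1-\tfrac12\mathcal E_{p_f}(u,u)\le e^{-d_f/2},$$
where $d_f=\gamma(p_f)\operatorname{TV}(p_f,p_d)^2$. The last step uses Le Cam's inequality $\operatorname{Var}_{p_f}u=1-(\int\sqrt{p_dp_f})^2\ge\operatorname{TV}^2$.

Jensen's inequality over $j$ and independence over $i$ now give
$$\mathbb E\sum_f\pi_f\exp\Big\{\frac N2d_f-\frac N4\big(\mathcal J_N(f)-\mathcal J_N(f^*)\big)\Big\}\le1.$$
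Keep only the term $f=\hat f$ and apply Jensen's inequality again:
$$\mathbb E\,d_{\hat f}\le\tfrac12\,\mathbb E\big[\mathcal J_N(\hat f)-\mathcal J_N(f^*)+\tfrac4N\log(1/\pi_{\hat f})\big].$$
Replacing $\hat f$ by any fixed $f$ can only increase the right side. ∎

## C. Linearisation of the estimator

We now work in the setting of Section 3. All bounds in this part are uniform in $p_d\in\mathcal P$ and in $N,\kappa,\varepsilon,K$.

### C.1. The population Hessian

Put $\zeta=1+|\xi|$ and $\mu=\min(1,\varepsilon^2K^2)$. Let $\Sigma_K=\sum_{k\in\mathcal K}|k|^{-2}$, which has order $1$, $\log(2K)$ and $K^{D-2}$ for $D=1$, $D=2$ and $D\ge3$ respectively.

Since $\lambda_k\asymp\min(1,\varepsilon^2|k|^2)$, we have $|\delta e_k|\lesssim\zeta\sqrt{\lambda_k}$ for all $k$, and $\varepsilon^2\lesssim\lambda_k\lesssim\mu$ on $\mathcal K$. Moreover,
$$T\asymp m+\varepsilon^{-2}\Sigma_K,\qquad m\lesssim\mu T\lesssim m+K^2\Sigma_K.\tag{5}$$
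In particular, $\mu T\asymp m$ for $D\ge3$.

Define $\psi(u)=\sigma(-\delta f^*)\,\delta u$ and $Lu=\mathbb E[\psi(u)\mid x]$. Exchanging $x$ and $y$, and using $a(1-\eta)=\bar a\eta=w$, gives
$$\mathbb E\psi(u)=0,\qquad \mathcal E(u,v)=\langle Lu,v\rangle=\mathbb E[\sigma'(\delta f^*)\delta u\,\delta v]=\mathbb E[\psi(u)\psi(v)].\tag{6}$$
Write $|u|_{\mathcal E}^2=\mathcal E(u,u)$. Both $p_d$ and $\sigma'(\delta f^*)$ are of order one. Parseval's identity in $x$, for fixed $\xi$, therefore yields
$$\|u\|^2\asymp\sum_{k\ne0}|u_k|^2,\qquad |u|_{\mathcal E}^2\asymp\sum_k\lambda_k|u_k|^2\asymp\mathbb E[\zeta^j(\delta u)^2]\quad(0\le j\le4).\tag{7}$$
On $V$, it follows that $\varepsilon\|u\|\lesssim|u|_{\mathcal E}\lesssim\sqrt\mu\|u\|$.

Let $\Pi$ be the orthogonal projection onto $V$ for $\langle\cdot,\cdot\rangle$, and let $P$ be the Fourier projection onto the frequencies $\mathcal K$. Let $\Lambda e_k=\lambda_ke_k$. The operator $A=\Pi L|_V$ represents $\mathcal E$ on $V$, so it is self-adjoint and positive definite. Operators are extended linearly to complex functions where needed.

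**Lemma 1.** *For $u\in V$, we have $\|Au\|\asymp\|Lu\|\asymp\|\Lambda u\|\gtrsim\varepsilon|u|_{\mathcal E}$. Pointwise,*
$$|Lu|\lesssim\sqrt m\,\|Au\|,\qquad |\delta u|\lesssim\zeta\,n(u),\quad\text{where } n(u)=\min\{\sqrt m\,|u|_{\mathcal E},\ \sqrt T\,\|Au\|\}.$$

*Proof.* We have $\Lambda u=\mathbb E[\delta u\mid x]$ and $|\sigma(-\delta f^*)-\frac12|\lesssim\varepsilon\zeta$. By (7) and $\lambda_k\gtrsim\varepsilon^2$,
$$\|Lu-\tfrac12\Lambda u\|\lesssim\varepsilon|u|_{\mathcal E}\lesssim\|\Lambda u\|.$$
Hence $\|Au\|\le\|Lu\|\lesssim\|\Lambda u\|$.

Conversely, $|u|_{\mathcal E}^2=\langle u,Au\rangle\lesssim\varepsilon^{-1}|u|_{\mathcal E}\|Au\|$, so $\varepsilon|u|_{\mathcal E}\lesssim\|Au\|$. Since $\Lambda u\in V$, we have $\frac12\Lambda u=Au-\Pi(Lu-\frac12\Lambda u)$. This gives $\|\Lambda u\|\lesssim\|Au\|$.

The pointwise bounds follow by Cauchy–Schwarz from $|Le_k|\lesssim\lambda_k+\varepsilon\sqrt{\lambda_k}\lesssim\lambda_k$ and $|\delta e_k|\lesssim\zeta\sqrt{\lambda_k}$. ∎

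**Lemma 2.** *Let $\tau=\operatorname{tr}A^{-1}$, and let $\beta=\|(I-\Pi)LA^{-1}\|_{\rm HS}^2$ be a squared Hilbert–Schmidt norm on $V$. Then $\beta\lesssim m/K$ and $\tau\asymp T$. For $D\ge3$, $\tau=m\Gamma\,(1+O(K^{-1/6}))$.*

*Proof.* The relation $\tau\asymp T$ follows from (7) and the min-max principle.

The function $\alpha$ is $O(1)$-Lipschitz and satisfies $\alpha\asymp1$. The difference $F=\sigma(-\delta f^*)-\alpha(x)$ has conditional mean zero, is $O(\varepsilon\zeta)$, and is $O(\varepsilon)$-Lipschitz in $\xi$. We have
$$Le_k=\lambda_k\alpha e_k+e_k\,\mathbb E[F(1-e^{i\varepsilon k\cdot\xi})\mid x].$$
The last expectation is $O(\varepsilon^2|k|)$. It also equals $-\mathbb E[Fe^{i\varepsilon k\cdot\xi}\mid x]$, which is $O(1/|k|)$ by one integration by parts in $\xi$. It is therefore $O(\lambda_k/|k|)$.

For $k\in\mathcal K$, put $d_k=1/\min(|k|,K+1-|k|_\infty)$. If $j+k\notin\mathcal K$, then $|j|\ge1/d_k$. Since $\sum_j|j|^2|\alpha_j|^2\lesssim1$, we obtain, with errors in $L^2$,
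$$P(\alpha e_k)=\alpha e_k+O(d_k),\qquad L\Lambda^{-1}e_k=P(\alpha e_k)+O(d_k).\tag{8}$$
Also $\sum_kd_k^2\lesssim\Sigma_K+K^{D-1}\lesssim m/K$.

By Lemma 1, $B=A\Lambda^{-1}$ and its inverse are bounded. By (7), Hilbert–Schmidt norms can be computed in the Fourier basis, up to constants. As $(I-\Pi)P=0$, (8) gives $\|(I-\Pi)L\Lambda^{-1}\|_{\rm HS}^2\lesssim m/K$. Multiplying on the right by $B^{-1}$ bounds $\beta$.

Represent elements of $V$ with zero constant coefficient, and define $B'u=P(u/\alpha)$. By (8), $Be_k=\alpha e_k+O(d_k)$, and so $B'Be_k=e_k+O(d_k)$. Hence
$$Y=B^{-1}-B'=(I-B'B)B^{-1}$$
has bounded operator norm and $\|Y\|_{\rm HS}^2\lesssim m/K$. Every diagonal Fourier entry of $B'$ equals $\int\alpha^{-1}$, so
$$\tau=\operatorname{tr}(\Lambda^{-1}B^{-1})=m\Gamma+\sum_kY_{kk}/\lambda_k.$$
Let $D\ge3$ and $0<\theta\le1$. Frequencies with $|k|\le\theta K$ contribute $O(\theta T)$ to the last sum. The others contribute $O(\theta^{-2}\mu^{-1}\sqrt m\,\|Y\|_{\rm HS})=O(\theta^{-2}K^{-1/2}T)$. Take $\theta=K^{-1/6}$ and note that $m\Gamma\asymp T$. ∎

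### C.2. The linear term

Define random elements $U,Z\in V$ by requiring, for all $v\in V$,
$$\mathcal E(U,v)=\mathbb E_N\psi(v),\qquad \langle Z,v\rangle=(\mathbb E_N-\mathbb E)\,v(x).$$
They are the linearised errors of CNCE and of maximum likelihood. Put $\nu=\mathbb E\|U\|^2$.

**Lemma 3.**

*(a) $\mathbb E\|Z\|^2=m/N$ and $\mathbb E\|U-Z\|^2=\nu-m/N$.*

*(b) For mirrored noise, $N\nu=m+\beta+O(m/\kappa)$. For independent noise,*
$$N\nu=(1-1/\kappa)(m+\beta)+\tau/\kappa,\qquad \nu\asymp\frac{m+T/\kappa}N\asymp\frac mN+\frac{\Sigma_K}M.$$

*(c) $\operatorname{Var}\|Z\|^2\lesssim(m/N)^2(1/m+1/N)$. For independent noise, $D\ge3$ and self-adjoint $Q$ of norm $O(1)$, $\operatorname{Var}\langle U,QU\rangle\lesssim\nu^2(1/K+1/N)$.*

*Proof.* Let $v^j$ be an orthonormal basis of $V$, and put $u^j=A^{-1}v^j$. Then $\langle U,v^j\rangle=\mathbb E_N\psi(u^j)$. Its covariance with $\langle Z,v^j\rangle$ is $\langle Lu^j,v^j\rangle/N=1/N$, which is also the variance of $\langle Z,v^j\rangle$. This proves (a).

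For (b), we have $\sum_j\|Lu^j\|^2=m+\beta$ and $\sum_j|u^j|_{\mathcal E}^2=\tau$. For independent noise, conditioning on the data and using (6) gives
$$N\,\mathbb E(\mathbb E_N\psi(u))^2=(1-1/\kappa)\|Lu\|^2+|u|_{\mathcal E}^2/\kappa.\tag{9}$$
Sum over $u=u^j$ and use Lemma 2 and (5).

For a mirrored pair with differences $\delta^\pm u$, the average of $\psi(u)$ is
$$\tfrac14(\delta^+u+\delta^-u)+O\big(\varepsilon\zeta(|\delta^+u|+|\delta^-u|)\big).$$
The Fourier multiplier of $\delta^++\delta^-$ is $2-2\cos(\varepsilon k\cdot\xi)\lesssim\zeta^2\lambda_k$. The pair average thus has second moment $O(\|\Lambda u\|^2+\varepsilon^2|u|_{\mathcal E}^2)=O(\|Au\|^2)$. The left side of (9) is then $\|Lu\|^2+O(\|Au\|^2/\kappa)$, and summing completes (b).

For (c), $U$ is an average of $N$ independent copies of a centred vector $X$, with covariance operator $C_X$. Separating the diagonal and off-diagonal terms of the quadratic form gives
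$$\operatorname{Var}\langle U,QU\rangle\lesssim N^{-3}\,\mathbb E\|X\|^4+N^{-2}\|C_X\|_{\rm op}\operatorname{tr}C_X.$$
Here $\operatorname{tr}C_X=N\nu$. By (9), Lemma 1 and (b),
$$\|C_X\|_{\rm op}\lesssim1+1/(\kappa\varepsilon^2)\lesssim N\nu/K.$$
Lemma 1 also gives $\|\mathbb E[X|x]\|^2\lesssim m$. Given $x$, the vector $X-\mathbb E[X|x]$ is an average of $\kappa$ independent centred vectors, whose fourth moments are $O(T^2)$ by the same lemma. Hence $\mathbb E\|X\|^4\lesssim m^2+T^2/\kappa^2\lesssim(N\nu)^2$.

The same variance bound applies to $Z$, whose summands have covariance $I$ and squared norm $O(m)$. ∎

### C.3. The remainder

Let $z=f^*-Pf^*$ and $b^2=K^{-2}\sum_{|k|_\infty>K}|k|^2|f_k^*|^2$. Then $b\le RK^{-s}$, and $b=o(K^{-s})$ for fixed $p_d$ as $K\to\infty$. By (7), $\|z\|\lesssim b$ and $|z|_{\mathcal E}\lesssim\sqrt\mu\,b$. Set
$$\rho^2=\nu+b^2,\qquad \vartheta=\rho\sqrt{\mu T}.$$
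Lemma 3(a) and (5) give $\sqrt{m/N}\le\rho$ and $\sqrt m\,\rho\lesssim\vartheta$.

**Lemma 4.** *There are $c,C>0$ such that the following holds for either kind of noise. If $t\ge1$ and $t\vartheta\le c$, then with probability at least $1-C/t^2$ there is a unique minimiser $\hat f$, and*
$$\|\hat f-f^*-U\|\le C(b+t^2\vartheta\rho).$$

*Proof.* **A good event.** With probability at least $1-C/t^2$, we have $\|U\|\le t\rho$, $\mathbb E_N[\zeta(\delta z)^2]\le t^2\mu\rho^2$, and
$$\big|(\mathbb E_N-\mathbb E)[\chi\,\delta h\,\delta v]\big|\le t\rho\,|h|_{\mathcal E}\,n(v)\tag{10}$$
for all $h\in V+\mathbb Rf^*$, all $v\in V$, and both weights $\chi\in\{\sigma'(\delta f^*),\zeta\}$.

The first two claims follow from Markov's inequality. For (10), take an $\mathcal E$-orthonormal basis $h^l$ of $V+\mathbb Rf^*$. Take a basis $v^j$ of $V$ that is orthonormal for either of the two norms defining $n$. Lemma 1 gives $\sum_j(\delta v^j)^2\lesssim\zeta^2$. The $N$ blocks of pairs are independent, so by (7),
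$$\sum_{l,j}\operatorname{Var}\mathbb E_N[\chi\,\delta h^l\delta v^j]\lesssim\frac1N\sum_l\mathbb E[\zeta^4(\delta h^l)^2]\lesssim\frac mN\le\rho^2.$$
Markov's inequality for these four Hilbert–Schmidt norms proves (10). We work on this event.

For small $c$, (7) and (10) give $\mathbb E_N[\zeta(\delta u)^2]\asymp|u|_{\mathcal E}^2$ on $V$. In particular, $\mathcal J_N$ is strictly convex on $V$.

**Expansion of the gradient.** Let $f=Pf^*+u$, where $u\in V$ and $|u|_{\mathcal E}\le\Delta:=C_1t\sqrt\mu\rho$. The constant $C_1\ge1$ is chosen below. The error $h=f-f^*=u-z$ satisfies $|h|_{\mathcal E}\lesssim\Delta$ and $\mathbb E_N[\zeta(\delta h)^2]\lesssim\Delta^2$. Taylor's formula, (10) and Lemma 1 give
$$\begin{aligned}\tfrac12\,d\mathcal J_N(f)[v]&=-\mathbb E_N[\sigma(-\delta f^*-\delta h)\,\delta v]\\&=-\mathbb E_N\psi(v)+\mathbb E_N[\sigma'(\delta f^*)\delta h\,\delta v]+O\big(\mathbb E_N[(\delta h)^2|\delta v|]\big)\\&=\mathcal E(u-z-U,v)+O\big(C_1^2t^2\sqrt\mu\,\rho^2\,n(v)\big).\end{aligned}\tag{11}$$

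**Localisation.** Take $v=u$ with $|u|_{\mathcal E}=\Delta$. We have $|z+U|_{\mathcal E}\lesssim t\sqrt\mu\rho$ and $n(u)\le\sqrt m\,\Delta$. Hence (11) is at least
$$\Delta^2(1-C/C_1-CC_1t\vartheta).$$
This is positive if we first choose $C_1$ large and then $c$ small. By convexity, the unique minimiser lies inside this ball.

**Duality.** At the minimiser, (11) vanishes. As in the Aubin–Nitsche argument for finite elements, we test with $v=A^{-1}(u-U)$. Using $n(v)\le\sqrt T\|Av\|$ and $\|Lv\|\lesssim\|Av\|$, we find
$$\|u-U\|^2=\langle z,Lv\rangle+O(t^2\vartheta\rho\|Av\|)\lesssim(b+t^2\vartheta\rho)\|u-U\|.$$
Together with $\|z\|\lesssim b$, this proves the lemma. ∎

Finally, let $h=f-f^*$ and $\operatorname{osc}h=\sup h-\inf h$. The second derivative of $t\mapsto\log\mathbb Ee^{th}$ is the variance of $h$ under a tilted law. For $0\le t\le1$, the density of this law relative to $p_d$ lies between $e^{-\operatorname{osc}h}$ and $e^{\operatorname{osc}h}$. For $f=Pf^*+u$ with $u\in V$, it follows that
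$$\operatorname{KL}(p_d\|p_f)=\log\mathbb Ee^{h-\mathbb Eh}=\tfrac12\|h\|^2e^{O(\operatorname{osc}h)},\qquad \operatorname{osc}h\lesssim\sqrt m\,\|u\|+K^{D/2-s}.\tag{12}$$
The last bound is Cauchy–Schwarz applied to the Fourier series of $u$ and $z$.

## D. Proofs of the rate and exact risk theorems

Write $k_*=r^{-1/(2s)}$. For $D\ge3$ we have $k_*\asymp\min\{N^{1/(2s+D)},M^{1/(2s+D-2)}\}$. For independent noise and $D\ge3$, this and Lemma 3(b) give
$$\frac{k_*^D}N+\frac{k_*^{D-2}}M\asymp r,\qquad \nu\asymp\frac{K^D}N+\frac{K^{D-2}}M.\tag{13}$$

### D.1. Upper bounds

*Proof of Theorem 3(i) and (iii).* In both cases $K\to\infty$, and Lemma 3(b) gives $\nu\lesssim K^{-2s}$. Hence $\rho\lesssim K^{-s}$. By (5), uniformly in $\varepsilon$,
$$\vartheta^2\lesssim K^{\max(D,2)-2s}\log(2K)\to0.$$
Lemma 4 gives existence, uniqueness and $\|\hat f-f^*\|=O_P(\rho)$. The oscillation in (12) is then $O_P(\vartheta)+o(1)=o_P(1)$, so the Kullback–Leibler error is $O_P(K^{-2s})$ as well. ∎

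### D.2. Lower bound

*Proof of Theorem 3(ii).* Let $K_0$ be a large constant. We distinguish three cases.

**Small models: $K\le\max(K_0,k_*)$.** Take $f^*=c'K^{-s}\cos((K+1)x^{(1)})$ plus a normalising constant, where $x^{(1)}$ is the first coordinate. For small $c'$ the density lies in $\mathcal P$. By (7), every $f\in V$ satisfies $\|f-f^*\|^2\gtrsim K^{-2s}\gtrsim\min(1,r)$.

**Large models: $K^D>N$.** The real trigonometric polynomials with $|k|_\infty\le\lfloor K/2\rfloor$, constants included, form a space of dimension at least $K^D$. Some nonzero such polynomial $q$ therefore vanishes at every $x_i$. Given the data, almost surely no $y_{ij}$ is a zero of $q$. Then $u=-q^2$ lies in $V$ up to a constant and has $\delta u>0$ on every pair. So $\mathcal J_N(f+u)<\mathcal J_N(f)$ for all $f$, and no minimiser exists.

**Intermediate models: $\max(K_0,k_*)<K\le N^{1/D}$.** Take $p_d$ uniform, so that $f^*=0$, $\psi(u)=\delta u/2$ and $L=\Lambda/2$. Summing (9) over an $\mathcal E$-orthonormal basis gives
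$$N\,\mathbb E|U|_{\mathcal E}^2=\Big(1-\frac1\kappa\Big)\sum_{k\in\mathcal K}\frac{\lambda_k}2+\frac m\kappa\asymp m\Big(\mu+\frac1\kappa\Big)\asymp N\mu\nu.$$
Apply Lemma 3(c) with $Q=A/\mu$. For large $K_0$ and $N_0$, Chebyshev's inequality gives $|U|_{\mathcal E}^2\gtrsim\mu\nu$ with probability at least $3/4$.

Next let $H=\sup_{0\ne u\in V}\mathbb E_N(\delta u)^2/|u|_{\mathcal E}^2$. This is the operator norm of an average of $N$ independent positive semidefinite $m\times m$ matrices $W_i$. They have mean $4I$, and $\|W_i\|_{\rm op}\lesssim m\kappa^{-1}\sum_j\zeta_{ij}^2$ by Lemma 1. For independent positive semidefinite matrices, Tropp (2016) proves
$$\mathbb E\Big\|\sum_iW_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EW_i\Big\|_{\rm op}+C\log(2m)\,\mathbb E\max_i\|W_i\|_{\rm op}.$$
Jensen's inequality gives $\mathbb E\exp(c\|W_i\|_{\rm op}/m)\lesssim1$ for a small constant $c$, so the expected maximum is $O(m\log N)$. As $m\lesssim N$, Markov's inequality shows that, with probability at least $3/4$,
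$$H\lesssim\bar H:=1+m(\log N)^2/N.$$

Every minimiser satisfies $\mathbb E_N[\sigma(-\delta\hat f)\,\delta U]=0$. Since $\sigma$ is $\frac14$-Lipschitz,
$$|U|_{\mathcal E}^2=\mathbb E_N\big[(\tfrac12-\sigma(-\delta\hat f))\,\delta U\big]\le\tfrac14H\,|\hat f|_{\mathcal E}\,|U|_{\mathcal E}.$$
Now use $|\hat f|_{\mathcal E}^2\lesssim\mu\|\hat f\|^2$ and (13). With probability at least $1/2$,
$$\|\hat f\|^2\gtrsim\frac{\nu}{\bar H^2}\gtrsim\frac{K/k_*}{\bar H^2}\,r.$$
If $m\le N/(\log N)^2$, then $\bar H\le2$. Otherwise $K\gtrsim(N/\log^2N)^{1/D}$ while $k_*\le N^{1/(2s+D)}$, so $\bar H^2\lesssim(\log N)^4\lesssim K/k_*$. In both cases $\|\hat f\|^2\gtrsim r$. ∎

### D.3. Exact risk

*Proof of Theorem 4(i).* When $x$ is uniform, the pair $(x,y)$ is exchangeable, so $\int\alpha=\frac12$. Jensen's inequality and $T\ge m$ give $\Gamma\ge2$, and (5) gives $\Gamma\asymp1/\mu$.

By (13), $\nu\asymp K^{-2s}$, so $b^2=o(\nu)$. Since $\vartheta\to0$, Lemma 4 gives $\|\hat f-f^*-U\|^2=o_P(\nu)$. Lemma 3(c) gives $\|U\|^2=(1+o_P(1))\nu$. By (12), the Kullback–Leibler error is $(1+o_P(1))\nu/2$. Finally, Lemmas 2 and 3(b) give
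$$N\nu=(1+o(1))\,m\,(1-1/\kappa+\Gamma/\kappa).\qquad∎$$

*Proof of Theorem 4(ii).* Here $b^2=o(m/N)$ and $m^2/N\to0$. Up to a term free of $u$, the average negative log-likelihood of $f=Pf^*+u$ is $\operatorname{KL}(p_d\|p_f)-\langle Z,u\rangle$. By (12), uniformly on $\|u\|\le3\sqrt{m/N}$, this equals
$$\tfrac12\|u-Z\|^2-\tfrac12\|Z\|^2+o(m/N).$$
Lemma 3 gives $\|Z\|^2=(1+o_P(1))\,m/N$. By convexity, the maximum likelihood estimator exists with probability tending to one, and $\|\hat f_{\rm ML}-f^*-Z\|^2=o_P(m/N)$.

Under either condition on the noise, Lemmas 2 and 3(b) give $\nu=(1+o(1))\,m/N$. Hence $\|U-Z\|^2=o_P(m/N)$ by Lemma 3(a). Also $\vartheta\to0$, so Lemma 4 yields $\|\hat f-f^*-Z\|^2=o_P(m/N)$.

The two estimators therefore differ by $o_P(\sqrt{m/N})$, and (12) gives both Kullback–Leibler errors. ∎
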